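# PRESCRIBING THE CONVERGENCE OF THE CONJUGATE GRADIENT METHOD FOR A GIVEN HESSIAN IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convergence histories the conjugate gradient method can produce when a uniformly convex quadratic functional is fixed and only the starting point varies. Main result: if the Hessian has an orthonormal basis of eigenvectors, then either the convergence is r-superlinear from every starting point, or every infinite sequence of positive reduction factors below an explicit threshold occurs exactly. The second case holds precisely when the spectrum has positive logarithmic capacity. The proof also shows that a compact real set is the spectrum of an infinite Jacobi matrix with constant positive off-diagonal if and only if it has positive capacity. For compact nonnegative perturbations of a multiple of the identity, with regularly spaced eigenvalues of power-like decay, the attainable factors are determined up to a constant. For any Hessian whose spectrum has positive capacity, and for starting points of maximal spectral type, the curves of bounded logarithmic slope are characterized up to subexponential factors.

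**1. Introduction.** Let $U$ be a real separable Hilbert space and $Q(u)=\frac12\langle u,Hu\rangle$, where $H$ is selfadjoint with spectrum $K\subset[m,1]$, $m>0$. From a point $u_0$ the conjugate gradient method (CGM) generates values $Q_0,Q_1,\dots$ and, until it terminates, reduction factors $q_n=Q_{n+1}/Q_n$. The convergence is q-superlinear if $q_n\to0$ and r-superlinear if $Q_n^{1/n}\to0$.

We call a sequence *attainable* for $H$ if it equals $(q_n)$ for some $u_0$. We call $H$ *diagonalizable* if its eigenvectors span a dense subspace. Logarithmic capacity is denoted by cap.

The closest earlier results are these.

P1. If $H=\lambda I+C$ with $C$ compact and nonnegative, the convergence is q-superlinear [1]. Fortuna [2] showed that $q_n$ is comparable to the square of the $n$th off-diagonal element of a Jacobi matrix. He constructed Hessians for which the convergence is only linear.

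P2. The convergence is r-superlinear from every point if and only if $\operatorname{cap}K=0$; see [3], [4]. In the theory of orthogonal polynomials of Ullman, Wyneken, Stahl and Totik, the limit points of $n$th roots such as $Q_n^{1/n}$ have sharp bounds in terms of the support and the carriers of the measure [4, Chaps. 1, 2], [5].

P3. For a given matrix, the min-max bound is attained at any one chosen step [6]. For GMRES the whole curve and the eigenvalues can be prescribed together, using nonnormal matrices [7]. For the CGM the curve can be prescribed, but the eigenvalues then result from the construction [8]. See [9] for a survey.

P4. Fixed point arguments give symmetric matrices with prescribed eigenvalues and off-diagonal elements, when the latter are small compared with the least eigenvalue gap [10]. Craig [11] and Pöschel [12] used KAM iterations to construct discrete Schrödinger operators with prescribed eigenvalues $x_i$. They require a suitable lower bound for $|x_i-x_j|$ in terms of $|i-j|$.

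In this paper the Hessian is given and the whole history is prescribed. In § 2 exact prescription is reduced to finding a suitable order of the eigenvalues. In § 3 such an order is found for every diagonalizable $H$ with $\operatorname{cap}K>0$, without any assumption on gaps. It follows that every sequence with

$$0<q_n\le \frac{(\operatorname{cap}K)^6}{9(\operatorname{diam}K)^4}$$

is attainable. By P2, the condition on the capacity is necessary. The same section treats Jacobi matrices, finite dimensions, and the Hessians of P1 with regular power-like eigenvalues.

In § 4 the spectral type is arbitrary, $\operatorname{cap}K>0$, and the starting point has maximal spectral type. We show that the bounds of P2 hold on every stretch of the iteration, up to a factor $e^{o(n)}$. To this accuracy they are the only restriction on curves of bounded logarithmic slope. The last section gives examples, which also mark the limits of the results.

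We use standard potential theory from [13], [14]. A set of capacity zero is called polar, and "q.e." means outside a polar set.

**2. The CGM with prescribed reduction factors.** Let $P$ be the spectral measure of $H$ and put $\mu(B)=\frac12\langle u_0,HP(B)u_0\rangle$. The optimality of the CGM means that

$$Q_n=Q_n(\mu)=\min\Big\{\int p^2\,d\mu:\ \deg p\le n,\ p(0)=1\Big\}.$$

Every finite measure that vanishes on the null sets of $P$ belongs to some $u_0$. In particular, if $\psi_j$ are unit eigenvectors for distinct eigenvalues $x_j$, then $\sum w_j\delta_{x_j}$ belongs to $u_0=\sum(2w_j/x_j)^{1/2}\psi_j$.

Let $h_n(\mu)$ be the minimum of $\int p^2d\mu$ over monic polynomials of degree $n$. In the basis of orthonormal polynomials, multiplication by $t$ in $L^2(\mu)$ is a Jacobi matrix $J$. Its diagonal elements are denoted by $a_n$, and its off-diagonal elements are $b_n=(h_{n+1}/h_n)^{1/2}$.

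LEMMA 1 (Fortuna [2]). *If $\mu$ has infinite support in $[m,1]$, then $b_n^2\le q_n\le b_n^2/m^2$.*

*Proof.* Let $\tau_n$ be the Gram determinant of $1,t,\dots,t^{n-1}$. Then $Q_n=\tau_{n+1}(\mu)/\tau_n(t^2\mu)$ and $h_n=\tau_{n+1}/\tau_n$. Hence $q_n=h_{n+1}(\mu)/h_n(t^2\mu)$, and it remains to use $m^2\le t^2\le1$. ∎

These formulas also show that $Q_n$ and $h_n$ are continuous functions of the moments, at measures with more than $n$ points of support.

LEMMA 2. *Let $x_0,x_1,\dots$ be a finite or infinite bounded sequence of distinct real numbers. Let $r_i>0$, and suppose that for all indices $k<n$*

$$\min\Big\{\prod_{i=k}^{n-1}|x_n-x_i|,\ \prod_{i=k+1}^{n}|x_k-x_i|\Big\}\ \ge\ \prod_{i=k}^{n-1}(3r_i).\tag{1}$$

(a) *There is a finite measure $\sum w_j\delta_{x_j}$, with all $w_j>0$, for which $b_n=r_n$ for all $n$.*

(b) *If all $x_j\in[m,1]$, there is also such a measure for which $q_n=r_n^2$ for all $n$.*

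*For a sequence of $N$ points these equalities refer to $n\le N-2$.*

*Proof.* We begin with (b). Put $\rho_n=r_0\cdots r_{n-1}$, $\rho_0=1$, and

$$R_n(t)=\prod_{i<n}(1-t/x_i).\tag{2}$$

For a sequence $s=(s_j)$ in $[\frac12,2]$ let $w_j=s_j\rho_j^2/R_j(x_j)^2$. Write $Q_n(s)$ for the resulting values.

Since $|1-x_j/x_i|\ge|x_j-x_i|$, condition (1) gives

$$w_jR_n(x_j)^2\le2\cdot9^{n-j}\rho_n^2,\qquad j>n.$$

For $n=0$ this shows that the weights have a summable majorant independent of $s$. Using $R_n$ as a trial polynomial, we get

$$Q_n(s)\le\rho_n^2\,(s_n+\tfrac14).\tag{3}$$

Let $\ell_j$ be the Lagrange polynomials for $x_0,\dots,x_n$, so that $\ell_j(0)=\prod_{i\le n,\,i\ne j}(1-x_j/x_i)^{-1}$. Every admissible $p$ satisfies $1=\sum p(x_j)\ell_j(0)$. By the Schwarz inequality,

$$1/Q_n\le\sum_j\ell_j(0)^2/w_j.\tag{4}$$

For $j<n$, condition (1) gives

$$\frac{\ell_j(0)^2}{w_j}=\frac1{s_j\rho_j^2}\prod_{i=j+1}^n(1-x_j/x_i)^{-2}\le2\cdot9^{j-n}\rho_n^{-2}.$$

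Therefore

$$1/Q_n(s)\le\rho_n^{-2}\,(s_n^{-1}+\tfrac14).\tag{5}$$

Let $s_n'$ be the point of $[\frac12,2]$ nearest to $s_n\rho_n^2/Q_n(s)$. By dominated convergence the moments are continuous in $s$ for the product topology. Thus $s\mapsto s'$ is a continuous map of a compact convex set into itself. It has a fixed point by the Schauder–Tychonoff theorem.

If $s_n=\frac12$, then (3) gives $s_n'\ge\frac23$. If $s_n=2$, then (5) gives $s_n'\le\frac32$. So every coordinate of the fixed point lies in $(\frac12,2)$, and $Q_n(s)=\rho_n^2$ for all $n$.

For (a), replace $R_n$ by $\prod_{i<n}(t-x_i)$ and $Q_n$ by $h_n$. Replace $\ell_j(0)$ by the leading coefficient $\prod_{i\le n,\,i\ne j}(x_j-x_i)^{-1}$ of $\ell_j$. Then (3)–(5) hold as before, and the fixed point satisfies $h_n=\rho_n^2$. ∎

**3. Ordering of the eigenvalues.** Condition (1) requires close eigenvalues to have distant indices. We obtain this from an irrational rotation, a device also used to label eigenvalues in [11], [12].

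Let $\varphi=(\sqrt5-1)/2$. For real $y$ let $\|y\|$ be the distance to the nearest integer. Then

$$\|d\varphi\|\ge0.38/d,\qquad d=1,2,\dots.\tag{6}$$

Indeed, if $p$ is the integer nearest to $d\varphi$, then

$$1\le|p^2+pd-d^2|\le\|d\varphi\|\,(\sqrt5\,d+\|d\varphi\|),$$

whereas $0.38(\sqrt5+0.38)<1$.

A set of indices $\{j-l,\dots,j-1\}$ or $\{j+1,\dots,j+l\}$ will be called a *run of length $l$ adjacent to $j$*.

LEMMA 3. *Any $N$ real numbers with mutual distances at least $\delta$ can be ordered so that*

$$\prod_{i\in I}|x_i-x_j|\ge(N\delta/60)^l$$

*for every $j$ and every run $I$ of length $l$ adjacent to $j$.*

*Proof.* Give $x_i$ the rank that the fractional part of $i\varphi$ has among those with $0\le i<N$. Choose a Fibonacci number $f$ with $N/2<f\le N$. Modulo 1, the points $i\varphi$ with $0\le i<f$ are the multiples of $1/f$, displaced in a common direction by less than $1/f$. Neighbouring fractional parts are therefore less than $4/N$ apart. Now (6) gives $|x_i-x_j|\ge N\delta/(11|i-j|)$.

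The points with indices in $I\cup\{j\}$ thus have mutual distances at least $\Delta=N\delta/(11l)$. The $k$th nearest to $x_j$ is at distance at least $k\Delta/2$. The product is at least $l!\,(\Delta/2)^l\ge(N\delta/(22e))^l$. ∎

In general there is no least gap. Distances are then measured by the equilibrium distribution.

LEMMA 4. *Let $\Lambda$ be a countable bounded set of real numbers whose closure $K$ has diameter $D$ and positive capacity. Put $\beta=(\operatorname{cap}K)^3/D^2$. The whole set $\Lambda$ can be enumerated so that*

$$\prod_{i\in I}|x_i-x_j|\ge\beta^{\,l}$$

*for every $j$ and every run $I$ of length $l$ adjacent to $j$.*

*Proof.* Step 1: the measure. Put $V=\log(D/\operatorname{cap}K)\ge\log4$. We use the kernel $\log(D/|x-t|)$, which is nonnegative on $K\times K$. By Frostman's theorem, the potential of the equilibrium measure is at most $V$, with equality almost everywhere for that measure.

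Restrict this measure to a compact set of mass at least $0.99$ on which equality holds. On that set the potentials of the restriction and of the remainder are lower semicontinuous and have a constant sum, so both are continuous there. By the continuity principle, the potential of the restriction is continuous everywhere.

After normalization we have a probability measure $\omega$ on $K$, without atoms and with continuous potential. Writing $s_x(r)=\omega([x-r,x+r])$, we have

$$\int_0^D s_x(r)\frac{dr}r\le\frac V{0.99}\quad(x\in K),\qquad \lim_{\eta\to0}\ \sup_{x\in K}\int_0^\eta s_x(r)\frac{dr}r=0.\tag{7}$$

The first integral is the potential of $\omega$. The second is $\int\log^+(\eta/|x-t|)\,d\omega(t)$, and it tends to zero uniformly by Dini's theorem.

The distribution function $G$ of $\omega$ is continuous and maps $K$ onto $[0,1]$. Hence $G(\Lambda)$ is dense in $[0,1]$.

Step 2: the enumeration. Let $l_0$ be a positive integer, to be fixed in Step 4. It is convenient to let the indices start at $600\,l_0$. We enumerate $\Lambda$ so that the numbers $t_j=G(x_j)$ have two properties:

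(i) $\|t_j-j\varphi\|\le3/j$;

(ii) for $i<j$, either $|t_i-t_j|\ge1/(200j)$, or $t_i=t_j$ and $|x_i-x_j|\ge D/j$.

Fix any list of $\Lambda$. At step $j$ let $z$ be its first unused element. If $x_j=z$ satisfies (i) and (ii), make this choice. Otherwise choose $x_j\in\Lambda$ satisfying (i), with $t_j$ at distance greater than $1/(200j)$ from $G(z)$ and from all earlier $t_i$.

We check that this is possible. Condition (i) holds on some interval of length $3/j$ in $[0,1]$. Only values lying in the concentric interval of length $4/j$ can exclude a part of it. They are counted as follows.

- The distinct values $t_i$ with $i\le j/8$ are at least $1/(25j)$ apart, by (ii). At most 101 of them lie in the larger interval.
- If $j/8<i<j$ and $t_i$ lies there, then $i\varphi$ lies modulo 1 in an arc of length $52/j$, by (i). By (6) there are at most 157 such $i$.
- The value $G(z)$ adds one more.

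The excluded set is closed and has length at most $259/(100j)<3/j$. Its complement in the smaller interval therefore meets $G(\Lambda)$.

Every element is eventually used. Otherwise some $z$ would be the first unused element at all steps $j\ge j_1$. Then $|t_i-G(z)|>1/(200i)$ for $i\ge j_1$. There are only finitely many $i<j_1$, so the choice $x_j=z$ satisfies (ii) for all large $j$. It also satisfies (i) for infinitely many $j$, because $\|j\varphi-y\|<3/j$ has infinitely many solutions for every real $y$ [15, Thm. 440]. So $z$ would have been chosen.

Step 3: separation. Let $d=j-i>0$. By (i) and (6), $|t_i-t_j|\ge0.38/d-6/i$. This is at least $0.37/d$ when $d\le i/600$. When $d>i/600$ we have $j<601d$, and we use (ii). With $c_0=1/(200\cdot601)$ it follows that

$$|t_i-t_j|\ge\frac{0.37}d\quad\text{if }d\le l_0,\qquad |t_i-t_j|+\frac{|x_i-x_j|}D\ge\frac{c_0}d\quad\text{always}.\tag{8}$$

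Step 4: the product. Fix $j$ and an adjacent run $I$ of length $l$. Let $n(r)$ be the number of $i\in I$ with $|x_i-x_j|\le r$, and let $s(r)=s_{x_j}(r)$.

Suppose that $n(r)\ge1$. Among these indices together with $j$, some two differ by at most $l/n(r)$. Their $t$-values differ by at most $s(r)$, and their $x$-values by at most $2r$. We apply the first inequality of (8) if $n(r)\ge l/l_0$, and the second otherwise. In all cases

$$\frac{n(r)}l\le\frac{s(r)}{0.37}+\min\Big\{\frac1{l_0},\ \frac{s(r)+2r/D}{c_0}\Big\}.$$

Consequently, for $0<\eta<D$,

$$\frac1l\sum_{i\in I}\log\frac D{|x_i-x_j|}=\int_0^D\frac{n(r)}l\,\frac{dr}r\le2.74\,V+\frac1{c_0}\Big(\int_0^\eta s(r)\frac{dr}r+\frac{2\eta}D\Big)+\frac{\log(D/\eta)}{l_0}.$$

By (7) we can choose first $\eta$ and then $l_0$ so that the right side is at most $3V$. These choices depend only on $\omega$ and $K$, so they can be made before Step 2. Finally, $De^{-3V}=\beta$. ∎

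Lemmas 2 and 4 together give the main result.

THEOREM 1. *Let $H$ be diagonalizable, with spectrum $K\subset[m,1]$ of diameter $D$.*

(a) *If $\operatorname{cap}K=0$, the CGM converges r-superlinearly from every starting point.*

(b) *If $\operatorname{cap}K>0$, then for every sequence with*

$$0<q_n\le\frac{(\operatorname{cap}K)^6}{9D^4},\qquad n=0,1,\dots,$$

*there is a starting point for which $Q_{n+1}/Q_n=q_n$ for all $n$. It can be chosen with a nonzero component in every eigenspace of $H$.*

*Proof.* Part (a) is contained in P2. For (b), the set of eigenvalues is countable and dense in $K$. Enumerate it by Lemma 4 and put $r_n=\sqrt{q_n}\le\beta/3$. Then (1) holds, and Lemma 2(b) applies. ∎

Thus a diagonalizable Hessian with even one run that is not r-superlinear has runs of many kinds. Some are exactly geometric, $Q_n=Q_0q^n$. Others are q-superlinear at any prescribed speed, or alternate between two small factors in an arbitrary pattern.

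COROLLARY 1. *Let $\Lambda$ and $\beta$ be as in Lemma 4, and let $0<b_n\le\beta/3$. There is a bounded real diagonal $(a_n)$ such that the Jacobi matrix with elements $a_n,b_n$ has a complete system of eigenvectors and its set of eigenvalues is exactly $\Lambda$.*

*In particular, a compact set $K\subset\mathbb R$ is the spectrum of an infinite Jacobi matrix with some constant off-diagonal $b>0$ (a discrete Schrödinger operator on the half-line) if and only if $\operatorname{cap}K>0$.*

*Proof.* The first assertion follows from Lemmas 2(a) and 4. Taking $\Lambda$ dense in $K$ gives sufficiency in the second. Necessity is classical: $b^{2n}h_0=h_n\le h_0\max_Kp^2$ for every monic $p$ of degree $n$, so $b\le\operatorname{cap}K$. ∎

COROLLARY 2. *Let $H$ have exactly $N$ spectral points, with mutual distances at least $\delta$. Then any positive factors $q_0,\dots,q_{N-2}\le(N\delta/180)^2$ are attainable.*

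This follows from Lemmas 2(b) and 3. For equally spaced eigenvalues in a fixed interval, the threshold stays bounded away from zero as $N$ grows.

We turn to the Hessians of P1. Write $q_k^*=\sup_{|A|=k}\min_{n\in A}q_n$ for the $k$th largest factor.

THEOREM 2. *Let $H=\lambda I+C\le I$, where $\lambda>0$ and $C\ge0$ is compact. Suppose that the distinct positive eigenvalues $c_1>c_2>\cdots$ of $C$ satisfy, for some $\kappa\in(0,1)$,*

$$c_j-c_{j+1}\ge\kappa c_j/j,\qquad c_{2j}\ge\kappa c_j,\qquad j=1,2,\dots.$$

*An infinite positive sequence $(q_n)$ is attainable if $\sqrt{q_k^*}\le\kappa^4c_k/720$ for all $k$. It is attainable only if $\sqrt{q_k^*}\le c_k/(\lambda\kappa^3)$ for all $k$.*

*Proof.* Sufficiency. Put $r_n=\sqrt{q_n}$, $r_{-1}=0$ and $\tilde r_n=\max(r_{n-1},r_n)$. Rank the indices by decreasing $\tilde r_n$. For $p\ge0$, let class $p$ consist of the indices of ranks $2^p,\dots,2^{p+1}-1$. The $k$th largest $\tilde r_n$ is at most the $\lceil k/2\rceil$th largest $r_n$. So for $n$ in class $p$,

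$$3\tilde r_n\le\frac{\kappa\,c_{2^{p+2}}}{240}=\frac{2^p\delta_p}{60},\qquad\text{where }\ \delta_p=\frac{\kappa\,c_{2^{p+2}}}{2^{p+2}}.$$

Every gap $c_j-c_{j+1}$ with $j<2^{p+2}$ is at least $\delta_p$. To the indices of class $p$, taken in increasing order, assign the eigenvalues $\lambda+c_j$, $2^{p+1}\le j<3\cdot2^p$, in the order of Lemma 3. These eigenvalues are at distance at least $2^{p-1}\delta_p$ from those of every other class.

Let $I$ be a run adjacent to $j$. The members of $I$ in the class of $j$ form an adjacent run within that class, and Lemma 3 applies to them. The other members are estimated one at a time. This gives $\prod_{i\in I}|x_i-x_j|\ge\prod_{i\in I}3\tilde r_i$. Hence (1) holds, and Lemma 2(b) applies.

Necessity. We use a determinant argument of the kind found in [16]. For a set $A$ of $k$ indices, take the submatrix of $J-\lambda I$ with rows $n+1$ and columns $n$, $n\in A$. It is triangular, with diagonal $(b_n)_{n\in A}$. Since $J$ has simple spectrum, the $j$th singular value of $J-\lambda I$ is at most $c_j$. Hence $\prod_{A}b_n\le c_1\cdots c_k$.

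With $\alpha=\log_2(1/\kappa)$ we have $c_j\le\kappa^{-1}(k/j)^\alpha c_k$ for $j\le k$. Therefore $(c_1\cdots c_k)^{1/k}\le\kappa^{-1}e^\alpha c_k\le\kappa^{-3}c_k$. Lemma 1 with $m=\lambda$ completes the proof. ∎

**4. Rates of convergence for an arbitrary spectral type.** In this section $H$ is any Hessian with $\operatorname{cap}K>0$. Let $\sigma$ be a probability measure with the same null sets as $P$. We call $u_0$ *full* if it has maximal spectral type, that is, if $\mu$ is equivalent to $\sigma$. A *carrier* is a Borel set $B\subset K$ with $\sigma(B)=1$.

For a compact nonpolar $E\subset[m,1]$, let $\omega_E$ be its equilibrium measure and $g_E$ its Green function with pole at infinity. Put $\gamma(E)=g_E(0)$. With the notation

$$L_\nu(z)=\int\log|1-z/t|\,d\nu(t),$$

we have $g_E=\gamma(E)+L_{\omega_E}$. For polar $E$ put $\gamma(E)=\infty$. For a Borel set $B$, let $\gamma(B)$ be the infimum of $\gamma(E)$ over compact $E\subset B$. Define

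$$\gamma_-=\gamma(K),\qquad\gamma_+=\sup\{\gamma(B):B\text{ is a carrier}\}.$$

Thus $\gamma_+$ is the value at 0 of the minimal-carrier Green function of [4].

DEFINITION. A real sequence $(F_n)$ is *admissible* if there are $\varepsilon_n\to0$ such that

$$\gamma_-(n-k)-\varepsilon_nn\le F_n-F_k\le\gamma_+(n-k)+\varepsilon_nn,\qquad0\le k<n.\tag{9}$$

LEMMA 5. *For a full starting point, $F_n=-\frac12\log Q_n$ is admissible.*

*Proof.* If $\deg p\le n-k$ and $p(0)=1$, then $Q_n\le Q_k\max_Kp^2$. The least value of $\max_K|p|$ in degree $l$ is $e^{-\gamma_-l+o(l)}$. This gives the left inequality.

For the right inequality let $\gamma_+<\infty$. We extend the argument of [4, Chap. 1], which covers $k=0$. Let $p_n$ be the orthonormal polynomials of $\mu$, and let $J^{(n)}$ be the leading section of $J$ of order $n$. The matrix $J^{(n)}-z$ maps $(p_0(z),\dots,p_{n-1}(z))$ to $(0,\dots,0,-b_{n-1}p_n(z))$, and $b_{n-1}\le1$. Hence

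$$\sum_{i<n}|p_i(z)|^2\le\frac{|p_n(z)|^2}{\operatorname{dist}(z,[m,1])^2}.\tag{10}$$

Since $1/Q_n=\sum_{i\le n}p_i(0)^2$, it follows that $F_n=\log|p_n(0)|+O(1)$.

Suppose that $F_n-F_k\ge\gamma_+(n-k)+\varepsilon n$ for some $\varepsilon>0$, along a sequence of pairs $k<n$ with $n\to\infty$. Pass to a subsequence on which

$$k/n\to\theta,\qquad F_k/n\to a',\qquad F_n/n\to a''\in[0,\infty].$$

We may also assume that the zero counting measures of $p_k$ and $p_n$, divided by $n$, converge weakly to $\nu'$ and $\nu''$. Between two zeros of $p_k$ lies a zero of $p_n$ [17, § 3.3]. So $\nu''-\nu'$ is a nonnegative measure of mass $1-\theta$.

The lower envelope theorem [14, Thm. I.6.9] gives, along the subsequence,

$$\limsup\frac1n\log|p_n|=a''+L_{\nu''}\quad\text{q.e.}$$

The set $B=\{x\in K:\sum p_n(x)^2/(n+1)^2<\infty\}$ is a carrier. It is nonpolar, since $\gamma(B)\le\gamma_+$. Therefore $a''<\infty$, and $a''+L_{\nu''}\le0$ q.e. on $B$.

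Write $a''+L_{\nu''}=v'+v$, where

$$v'=a'+L_{\nu'},\qquad v=a''-a'+L_{\nu''-\nu'}.$$

Off $[m,1]$ these functions are the limits of $\frac1n\log|p_k|$ and $\frac1n\log|p_n/p_k|$. They are nonnegative there by (10), and then everywhere by upper semicontinuity. Thus $v=0$ q.e. on $B$.

For a compact nonpolar $E\subset B$, the function $v-(1-\theta)g_E$ is subharmonic and bounded above off $E$. Its upper limit is at most 0 q.e. on $E$. By the extended maximum principle it is nonpositive. At $z=0$ this reads $a''-a'\le(1-\theta)\gamma(E)$. Taking the infimum over $E$ gives $a''-a'\le(1-\theta)\gamma_+$, a contradiction. ∎

LEMMA 6. *Let $(F_n)$ be admissible. If $\gamma_+=\infty$, assume also that its increments are bounded. Then some full starting point gives $Q_n=e^{-2F_n+o(n)}$.*

*Proof.* Step 1: two extreme measures. The intersection of a maximizing sequence of carriers is a carrier with $\gamma=\gamma_+$. Inside it choose compact sets $B_1\subset B_2\subset\cdots$ with $\sigma(B_p)\to1$ and $\gamma(B_p)\to\gamma_+$. Let $B$ be their union.

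We construct probability measures $\omega_\pm$ on $K$ and finite numbers $\Gamma_\pm$ such that

$$v_\pm:=\Gamma_\pm+L_{\omega_\pm}\ge0\ \text{ everywhere},\qquad v_\pm=0\ \text{ q.e. on }B.\tag{11}$$

Take $\omega_-=\omega_K$ and $\Gamma_-=\gamma_-$. If $\gamma_+=\infty$, then $B$ is polar. In that case take $\omega_+=\omega_K$, and let $\Gamma_+\ge\gamma_-$ be a bound for the increments of $F$.

If $\gamma_+<\infty$, take $\Gamma_+=\gamma_+$ and let $\omega_+$ be a weak limit point of $\omega_{B_p}$. Off the real line $v_+$ is the decreasing limit of $g_{B_p}$, so $0\le v_+\le g_{B_p}$ there. Inequalities between subharmonic functions that hold almost everywhere in the plane hold everywhere. This proves (11).

In both cases (9) holds with $\Gamma_\pm$ in place of $\gamma_\pm$. We may take $\varepsilon_n$ positive and decreasing. Cut the indices into blocks, the block beginning at $n\ge1$ having length $\lceil n\sqrt{\varepsilon_n}\rceil$. The mean increment of $F$ on a block is within $o(1)$ of $[\Gamma_-,\Gamma_+]$. After changing $F_n$ by $o(n)$, all increments therefore lie in this interval. After a further bounded change we may assume that

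$$F_0=0,\qquad F_{j+1}-F_j=\Gamma_{s(j)},\qquad s(j)\in\{-,+\}.$$

Step 2: the nodes. Take independent pairs $(y_j^-,y_j^+)$ with law $\omega_-\otimes\omega_+$, and put $x_j=y_j^{s(j)}$. Define the continuous kernel

$$k_\eta(x,t)=\log\frac{\max(|x-t|,\eta)}t.$$

Then $\log|1-x/t|=k_\eta(x,t)-\log^+(\eta/|x-t|)$. By (11) the measure $\omega=\omega_-+\omega_+$ has finite energy, so

$$\mathcal E(\eta)=\iint\log^+\frac\eta{|x-t|}\,d\omega\,d\omega\to0\qquad(\eta\to0).$$

Almost surely the $x_j$ are distinct, and for each $\eta=1,\frac12,\frac13,\dots$

$$\sup_{x\in K}\Big|\sum_{i<n}\Big(k_\eta(x,x_i)-\int k_\eta(x,t)\,d\omega_{s(i)}(t)\Big)\Big|=o(n),\tag{12}$$

$$\limsup_{n\to\infty}\frac1{n^2}\sum_{i,j\le n,\ i\ne j}\log^+\frac\eta{|x_i-x_j|}\le\mathcal E(\eta).\tag{13}$$

Here (12) follows from the strong law of large numbers and equicontinuity in $x$. Relation (13) follows from the strong law for U-statistics with integrable kernel [18, § 5.4], applied to the pairs. Fix such a sequence.

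With $R_n$ as in (2), put

$$S_n=e^{F_n}R_n,\qquad w_j=\frac{(j+1)^{-2}}{\max_{k\le j}S_k(x_j)^2},\qquad\mu_n=\sum_{j\le2n}w_j\delta_{x_j}.$$

Below, the constants in $O(\cdot)$ depend only on $m$ and $\Gamma_+$. We use repeatedly that $|1-x/t|\le1/m$ for $x,t\in[m,1]$.

Step 3: a lower bound. We claim that

$$Q_n(\mu_n)\ge e^{-2F_n-o(n)}.\tag{14}$$

Fix $\varepsilon\in(0,1)$, choose $\eta$ with $\mathcal E(\eta)<\varepsilon^2/4$, and let $N=n+\lceil\varepsilon n\rceil\le2n$. By (13), for large $n$ all but at most $\varepsilon n$ of the indices $j\le N$ satisfy

$$\sum_{i\le N,\ i\ne j}\log^+\frac\eta{|x_i-x_j|}\le\varepsilon n.$$

Select $n+1$ such indices, and let $\ell_j$ be the Lagrange polynomials of the selected nodes. For a selected $j$ and $k\le j$,

$$|\ell_j(0)S_k(x_j)|\le m^{-(N-n)}e^{F_k}\prod_{k\le i\le N,\ i\ne j}|1-x_j/x_i|^{-1}.$$

By (11), $\int k_\eta(x,t)\,d\omega_\pm(t)\ge-\Gamma_\pm$. With (12), this bounds the last product by $\exp(F_{N+1}-F_k+\varepsilon n+o(n))$, uniformly in $j$ and $k$. Hence

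$$\ell_j(0)^2/w_j\le\exp\big(2F_n+O(\varepsilon n)+o(n)\big).$$

Inequality (4) for the selected nodes gives (14), since $\varepsilon$ is arbitrary.

Step 4: trial polynomials. Each $x_j$ lies in the support of $\sigma$. So we can choose a compact $Y_j\subset B\cup\{x_j\}$ that has positive $\sigma$-measure in every neighbourhood of $x_j$. Put $E_p=B_p\cup Y_0\cup\dots\cup Y_p$.

Fix $p$ and $\varepsilon>0$. By (11) the set $Z=\{x\in E_p:v_-(x)+v_+(x)\ge\varepsilon\}$ is compact and polar. On $K$ we have $|S_n|\le M^n$, where $M=e^{\Gamma_+}/m$.

Since $\operatorname{cap}Z=0$, there is a polynomial $T$ of some degree $l\ge1$, with zeros in $[m,1]$ and $T(0)=1$, such that $|T|<M^{-2l/\varepsilon}$ on an open set $W\supset Z$. For large $n$,

$$|S_nT^{\lfloor\varepsilon n/l\rfloor}|\le1\quad\text{on }K\cap W.$$

The continuous functions $\Gamma_\pm+\int k_\eta(\cdot,t)\,d\omega_\pm(t)$ decrease to $v_\pm$ as $\eta\downarrow0$. By compactness, both are less than $\varepsilon$ on $E_p\setminus W$ for some $\eta$. Then (12) gives

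$$|S_nT^{\lfloor\varepsilon n/l\rfloor}|\le e^{O(\varepsilon n)+o(n)}\quad\text{on }E_p\setminus W.$$

Now let $p\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $n$. We obtain integers $p(n)\to\infty$ and polynomials $T_n$ of degree $o(n)$, with $T_n(0)=1$, such that

$$|T_n|\le e^{o(n)}\ \text{ on }K,\qquad|S_nT_n|\le e^{o(n)}\ \text{ on }E_{p(n)}.\tag{15}$$

Step 5: the starting point. For $r\ge1$ and $j\le2r$, choose probability measures $\sigma_{jr}\ll\sigma$ on $Y_j$. We concentrate them so near $x_j$ that

$$Q_r\Big(\sum_{j\le2r}w_j\sigma_{jr}\Big)\ge\tfrac12Q_r(\mu_r),$$

and that $\int S_n^2\,d\sigma_{jr}\le S_n(x_j)^2+1$ for the finitely many $n$ with $p(n)<j$. Choose also $0<\alpha_p\le2^{-p}$ with $\alpha_p\max_KS_n^2\le2^{-p}$ whenever $p(n)<p$. The measure

$$\mu=\sum_{r\ge1}r^{-2}\sum_{j\le2r}w_j\sigma_{jr}+\sum_{p\ge1}\alpha_p\,\sigma|_{B_p}$$

is finite and equivalent to $\sigma$. By (14), $Q_n(\mu)\ge e^{-2F_n-o(n)}$.

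Outside $E_{p(n)}$ only the terms with $j>p(n)$ or $p>p(n)$ contribute to $\mu$. Moreover $w_j(S_n(x_j)^2+1)\le2(j+1)^{-2}$ for all $n$, because $S_0=1$ and $S_n(x_j)=0$ for $n>j$. So the integral of $S_n^2$ over $K\setminus E_{p(n)}$ is bounded uniformly in $n$. Together with (15) this gives

$$Q_{n+\deg T_n}(\mu)\le\int R_n^2T_n^2\,d\mu\le e^{-2F_n+o(n)}.$$

Since $Q_n$ is monotone, $\deg T_n=o(n)$, and $F$ has bounded increments, $Q_n(\mu)\le e^{-2F_n+o(n)}$. ∎

The two lemmas combine as follows.

THEOREM 3. *Let $\operatorname{cap}K>0$, and let $(F_n)$ be a real sequence, assumed to have bounded increments if $\gamma_+=\infty$. There is a full starting point with $Q_n=e^{-2F_n+o(n)}$ if and only if $(F_n)$ is admissible.*

**5. The spectrum alone does not determine the convergence.**

EXAMPLE 1. *Let $m<1$. The following Hessians all have the spectrum $[m,1]$.*

(a) *For a diagonalizable $H$ with eigenvalues dense in $[m,1]$, we have $\gamma_+=\infty$. Every positive sequence with $q_n\le((1-m)/192)^2$ is attainable.*

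(b) *For multiplication by $t$ in $L^2[m,1]$, we have $\gamma_+=\gamma_-$, and $\inf q_n>0$ from every $u_0\ne0$.*

(c) *For multiplication by $t$ in $L^2(W)$, where $W$ is a dense open subset of $[m,1]$ of sufficiently small capacity, we have $\gamma_-<\gamma_+<\infty$.*

*Proof.* In (a) the eigenvalues form a countable carrier, and Theorem 1 applies with $\operatorname{cap}K=(1-m)/4$.

For the rest, recall that $\operatorname{cap}E\ge|E|/4$, where $|E|$ is Lebesgue measure. In (b), every carrier therefore contains compact sets with capacities tending to $\operatorname{cap}K$. Harnack's inequality for $g_E-g_K$ gives $\gamma_+=\gamma_-$. A bounded Jacobi matrix with $\liminf b_n=0$ has no absolutely continuous part [19], so Lemma 1 gives $\inf q_n>0$.

In (c), $W$ is a carrier and every carrier has Lebesgue measure at least $|W|$. It remains to use $\log(m/\operatorname{cap}E)\le\gamma(E)\le\log(1/\operatorname{cap}E)$. ∎

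The operator in (b) is, up to scaling, that of the second example of [2]. It shows that diagonalizability cannot be omitted from Theorem 1(b).

We do not claim that the threshold of Theorem 1 is optimal. The next example shows, however, that the exact problem has a smaller threshold than the asymptotic rates would suggest.

EXAMPLE 2. *In Theorem 1 and Corollary 1, the number $\beta=D(\operatorname{cap}K/D)^3$ cannot be replaced by $cD(\operatorname{cap}K/D)^\alpha$ with an absolute constant $c>0$ and $\alpha<3/2$.*

*Proof.* Let $K=[0,\varepsilon]\cup[1-\varepsilon^2,1]$. Mix the equilibrium measures of the two intervals with weights $\frac23$ and $\frac13$. The energy is $\frac23\log(1/\varepsilon)+O(1)$, so $\operatorname{cap}K\ge c'\varepsilon^{2/3}$.

It is therefore enough to show that, for fixed $s\in(0,1)$ and small $\varepsilon$, no Jacobi matrix with spectrum in $K$ has $b_n\ge\varepsilon^s$ for all $n$. The assertion on the CGM then follows from Lemma 1, after mapping $K$ into $[\frac12,1]$ by $t\mapsto(1+t)/2$.

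Suppose that $J$ is such a matrix. The operator $J^2-J$ has norm at most $\varepsilon$, and its $(n,n+1)$ element is $b_n(a_n+a_{n+1}-1)$. So the trace of $J^{(2N)}$ is at least $N(1-\varepsilon^{1-s})$.

The eigenvalues of $J^{(2N)}$ lie in $[0,1]$, and at most one lies in the gap of $K$. Hence the number $N_+$ of those in the right interval is at least $N(1-\varepsilon^{1-s}-2\varepsilon)-1$. Let $\xi$ be one of them, $\psi$ its unit eigenvector, and $\chi$ the characteristic polynomial of $J^{(2N)}$. Then

$$\varepsilon^{s(2N-1)}\le b_0\cdots b_{2N-2}=|\psi_0\psi_{2N-1}\chi'(\xi)|\le\varepsilon^{2(N_+-1)}.$$

Letting $N\to\infty$ gives $s\ge1-\varepsilon^{1-s}-2\varepsilon$, which is false for small $\varepsilon$. ∎

EXAMPLE 3. *Let $Q(u)=\frac14\int_0^1(u^2+x^2)\,dt$ on $L^2[0,1]$, where $\dot x=u$ and $x(0)=0$. There are constants $0<a<A$ such that every infinite positive sequence with $q_k^*\le ak^{-4}$ for all $k$ is attainable, and every attainable infinite sequence satisfies $q_k^*\le Ak^{-4}$.*

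*Proof.* Here $H=\frac12I+C$ with $c_j=2/(\pi^2(2j-1)^2)$. Theorem 2 applies with $\kappa=1/9$. ∎
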